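# Hexacode Networks, Magic State Distillation, and the Limits of a Quantum Constraint on Classical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalra and Prakash showed that the weight enumerator of a Hermitian self-dual code over $GF(4)$ satisfies $A(1,it)\ge 0$ for $|t|\le 1/\sqrt3$, because this number is proportional to the probability of projecting noisy magic states onto a stabilizer state. They asked whether the inequality has a combinatorial explanation and whether there are further constraints. We show that, as a constraint at a single point, it cannot be extended. At every complex point not equivalent under the MacWilliams symmetries to a real point or a point of this segment, both the argument and the modulus of the enumerator are #P-hard to approximate. The zeros of these enumerators are dense in the plane.

On the segment, we give a counting formula for $|t|\le 1/3$. For $1/\sqrt7<|t|\le1/\sqrt3$ the modulus is #P-hard to approximate, so there is no formula with efficiently computable non-negative terms unless the polynomial hierarchy collapses. The range in between, which separates the stabilizer octahedron from the threshold of the 5-qubit code, remains open. At $t=1/\sqrt3$, deciding whether the enumerator vanishes is $\mathsf{C_=P}$-complete.

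## 1. Introduction

Magic state distillation [1] has recently become a source of bounds on classical codes. Building on work of Rall [3], Kalra and Prakash [2] observed that a Hermitian self-dual code $C$ over $GF(4)$ defines a stabilizer state whose overlap with noisy $|T\rangle$ states is an evaluation of the ordinary weight enumerator. Hence
$$A_C(1,it)\ge 0\qquad\text{for }|t|\le 1/\sqrt3. \tag{1.1}$$
The case $t=1/\sqrt3$ rules out extremal codes of every length divisible by 12. Prakash and Zurel [4] have since developed related constraints for genus-2 enumerators of binary codes.

Binary self-dual codes obey a similar inequality, $W(1,it)\ge0$ for $|t|\le1$. Its explanation is classical: the left side is a weighted count of the vectors in the Conway–Sloane shadow [5]. The discussion in [2] asks whether $A_C(1,i/\sqrt3)$ also has a combinatorial meaning, and whether more constraints remain to be found.

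Following Ikenmeyer, Pak and Panova [6], we take a combinatorial interpretation to mean a count of efficiently recognizable objects, that is, membership in #P. In this sense the answer to the first question is negative, unless the polynomial hierarchy $\mathsf{PH}$ collapses. This remains so for codes of length $n$ and distance at least $n^{1-\delta}$, for any fixed $\delta>0$.

We answer the second question for constraints on the sign or argument of $A_C(1,y)$ at one point $y$. The answer depends only on the invariant
$$J(y)=\frac{(1+3y^2)^3}{y^2(1-y^2)^2}.$$

| $J(y)$ | Representative | Argument | Modulus |
|---|---|---|---|
| $[27,\infty]$ | $y$ real | fixed by $n$ | positive formula |
| $(-\infty,-54/25]$ | $y=it$, $0<t\le 1/3$ | fixed by $n$ | positive formula |
| $(-54/25,-1]$ | $y=it$, $1/3<t\le1/\sqrt7$ | fixed by $n$ | open |
| $(-1,0]$ | $y=it$, $1/\sqrt7<t\le1/\sqrt3$ | fixed by $n$ | #P-hard |
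| any other value | | #P-hard | #P-hard |

Here hardness refers to approximation, and the positive formulas are efficiently computable when $y$ is algebraic. The last row shows that (1.1) and the positivity of the enumerator at real points are the only constraints of this kind that can be evaluated efficiently, unless $\mathsf P=\mathsf P^{\#\mathsf P}$.

Several related hardness results are known. Rall [3] related the computation of signed enumerators to that of classical weight distributions. Hardness of exact evaluation, however, does not exclude a positive formula. Vyalyi [7] proved hardness of approximation for general binary linear codes. There are classifications for the Jones polynomial [8], the sign of the Tutte polynomial [9], and the complex Potts model [10]. Deciding whether the acceptance probability of a quantum circuit vanishes is $\mathsf{C_=P}$-complete [11].

These results do not cover our setting, where the code must be self-dual and $GF(4)$-linear and every coordinate carries the same weight. We borrow from them the strategy of implementing weights by gadgets and then recovering an exact count by interval shrinking [8, 9, 10]. The new ingredients are an exact encoding of circuits in networks of hexacodes, and a proof that $|T\rangle$ can be formally distilled from every point in the last row of the table.

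The paper is organized as follows. Section 2 reviews weight enumerators and their relation to magic states. Section 3 constructs the hexacode networks, and Section 4 applies them to pure magic states. Section 5 extends distillation to complex arguments. Section 6 proves the classification and the density of zeros. We conclude in Section 7.

## 2. Weight enumerators and magic states

### 2.1 Review of invariant theory

Unless stated otherwise, a *code* is a linear code over $GF(4)$ that is self-dual for $c\cdot d=\sum_j c_j\bar d_j$. As input to an algorithm, it is given by a generator matrix. All its weights are even. We write
$$A_C(u,v)=\sum_{c\in C}u^{n-\mathrm{wt}(c)}v^{\mathrm{wt}(c)},\qquad A_C(y)=A_C(1,y).$$
By Gleason's theorem [12], there are integers $c_j$ such that
$$A_C=\sum_{0\le j\le n/6}c_j\,f^{n/2-3j}g^j,\qquad f=u^2+3v^2,\quad g=v^2(u^2-v^2)^2. \tag{2.1}$$
Since $J=f^3/g$, it follows that
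$$J(y)=J(y')\quad\Longrightarrow\quad A_C(y)=\sigma^{n/2}A_C(y'), \tag{2.2}$$
where $\sigma\neq0$ does not depend on $C$. Take $\sigma=f(1,y)/f(1,y')$ if $J\ne0$. If $J=0$, then $y'=\pm y$ and $\sigma=1$.

We also use the mass formula [12]. A uniformly random code of length $N$ contains a given non-zero vector of even weight with probability $\pi_1$. It contains two given independent, orthogonal vectors of even weight with probability $\pi_2$. Here
$$\pi_1=\frac1{2^{N-1}+1},\qquad \pi_2=\frac{\pi_1}{2^{N-3}+1}. \tag{2.3}$$

### 2.2 The $|T\rangle$ basis

Identify $0,1,\omega,\omega^2\in GF(4)$ with $I,X,Z,Y$, and let $P_c$ be the Pauli operator of a vector $c$. By Rall's rule [2, 3], if $D$ is linear and Hermitian self-orthogonal, then
$$\Pi_D=|D|^{-1}\sum_{c\in D}i^{\mathrm{wt}(c)}P_c$$
is a projector of rank $2^n/|D|$. A self-dual code $C$ therefore defines a state $|\psi_C\rangle$.

We label the eigenvectors of $(X+Y+Z)/\sqrt3$ as $|0\rangle=|T\rangle$ and $|1\rangle=|T^\perp\rangle$, with eigenvalues $+1$ and $-1$. Put $p_C(x)=|\langle x|\psi_C\rangle|^2$ for $x\in\{0,1\}^n$. The next lemma is the multivariate form of the correspondence in [2].

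**Lemma 1.** *Give coordinate $j$ weights $(u_j,v_j)$, and put $a_j=u_j-i\sqrt3\,v_j$ and $b_j=u_j+i\sqrt3\,v_j$. Then*
$$\sum_{c\in C}\ \prod_{c_j=0}u_j\prod_{c_j\ne0}v_j=\sum_{x}p_C(x)\prod_{x_j=0}a_j\prod_{x_j=1}b_j .$$

*Proof.* Both sides equal $\mathrm{tr}\big(\Pi_C\bigotimes_j\rho_j\big)$, where $\rho_j=u_jI-iv_j(X+Y+Z)=\mathrm{diag}(a_j,b_j)$. ∎

We will describe a point either by $y=v/u$ or by
$$z=\frac ba=\frac{1+i\sqrt3\,y}{1-i\sqrt3\,y}.$$
Real $y$ corresponds to $|z|=1$, and imaginary $y$ to real $z$. The segment in (1.1) is $0\le z\le\infty$, and the pure state $y=i/\sqrt3$ is $z=0$. Direct substitution gives
$$f=ab,\qquad g=-\frac{(a^3-b^3)^2}{108},\qquad J=-\frac{108z^3}{(1-z^3)^2}. \tag{2.4}$$

Now let $n=6m$. Comparing (2.1) and (2.4) with Lemma 1 shows that $p_C(x)=0$ unless $3$ divides $\mathrm{wt}(x)$, and that $p_C(1^n)=p_C(0^n)$. It also gives
$$A_C(i/\sqrt3)=2^np_C(0^n),\qquad \kappa(C):=(-1)^mc_m=108^m\,p_C(0^n). \tag{2.5}$$
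The constraint that excludes extremal codes in [2] is that the integer $\kappa(C)$ is non-negative.

**Example.** The hexacode $H$ has $A_H=f^3-9g=(a^6+10a^3b^3+b^6)/12$. Thus $p_H(0^6)=p_H(1^6)=1/12$. Its distance is 4, so any three qubits are maximally mixed. Hence $p_H(0^6)+p_H(x)=1/8$ for every $x$ of weight 3, and $p_H(x)=1/24$. All other probabilities vanish.

### 2.3 Positive formulas and approximation

For fixed $y\in\mathbb C$ we consider two problems. In both, the input is a code $C$, and any output is allowed if $A_C(y)=0$.

- $\mathrm{Mod}(y)$: find $|A_C(y)|$ to within a factor of 2.
- $\mathrm{Arg}(y)$: find $\arg A_C(y)$ to within $\pi/5$.

Throughout, #P-hardness is under polynomial-time Turing reductions.

A *positive formula* at $y$ is an identity $|A_C(y)|=\sum_w\mu(C,w)$. Here $w$ ranges over strings of polynomial length, and $\mu\geq0$ is computable in polynomial time to a relative error of 10%. Given such a formula, Stockmeyer's theorem [13] solves $\mathrm{Mod}(y)$ in randomized polynomial time with an $\mathsf{NP}$ oracle. If $\mathrm{Mod}(y)$ is also #P-hard, then $\mathsf{PH}$ collapses, since $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [14].

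For a Boolean circuit $B$, let $\mathrm{gap}(B)=\sum_w(-1)^{B(w)}$. Computing the gap is #P-hard, and deciding whether it vanishes is $\mathsf{C_=P}$-complete. We will use Tarui's inclusion $\mathsf{PH}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$ (see [6, §3.1]).

## 3. Networks of hexacodes

### 3.1 Gluing and gadgets

To *glue* two coordinates of a code, keep the words that agree on those coordinates and then delete the coordinates.

**Lemma 2.** *Gluing two coordinates of a code $D$ of length at least 4 gives a self-dual code $D'$. The state $|\psi_{D'}\rangle$ is a non-zero multiple of the contraction of $|\psi_D\rangle$ with $\langle01|-\langle10|$ on the two qubits.*

*Proof.* The code $D'$ is self-orthogonal because the characteristic is 2. Let $|s\rangle$ be the singlet, which has the same form in every orthonormal basis, up to a phase. The expectation $\langle s|P_e\otimes P_{e'}|s\rangle$ is $1$ if $e=e'=0$, is $-1$ if $e=e'\neq0$, and is $0$ otherwise.

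The sign $-1$ cancels the factor $i^2$ contributed by the deleted coordinates. So $\langle s|\Pi_D|s\rangle$ is a positive multiple of $\Pi_{D'}$. It has rank at most one, and both claims follow. ∎

A *gadget* is a code $D$ with a marked coordinate $0$. Define
$$U_D(y)=\sum_{c\in D,\ c_0=0}y^{\mathrm{wt}(c)},\qquad V_D(y)=\sum_{c\in D,\ c_0=1}y^{\mathrm{wt}(c)-1}.$$
We *attach* $D$ to coordinate $j$ of $C$ by gluing $j$ to $0$ in $C\oplus D$. In Lemma 1 this replaces $(u_j,v_j)=(1,y)$ by $(U_D,V_D)$. No multiplicities arise, since $D$ has no word of weight 1. We call $(U_D,V_D)$ the *output* of the gadget, and also describe it by its coordinates $(a',b')$ and its ratio $z'=b'/a'$.

**Example.** The hexacode has $U=1+15y^4$ and $V=10y^3+6y^5$. Equivalently,
$$(a',b')=\tfrac16\,(b^5+5a^3b^2,\ a^5+5a^2b^3),$$
which is non-zero whenever $(a,b)$ is. It maps $z$ to $1/h(z)$, where
$$h(z)=\frac{z^2(5+z^3)}{1+5z^3}. \tag{3.1}$$
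This is the 5-qubit distillation routine [1]. Since $h(1/z)=1/h(z)$, two rounds map $z$ to $h(h(z))$.

### 3.2 Encoding a circuit

**Lemma 3.** *From a Boolean circuit $B$ one can construct the following in polynomial time.*

1. *A code $C$ of length divisible by 6 with $p_C(0^n)=\Lambda\,\mathrm{gap}(B)^2$.*
2. *If one input bit $s$ of $B$ is distinguished, a code $C$ such that*
$$p_C(s,1-s,0^{n-2})=\Lambda\,G_s^2,\qquad p_C(s,s,0^{n-2})=0\qquad(s=0,1),$$
*where $G_s$ is the gap of $B$ with that bit fixed to $s$.*

*In both cases $\Lambda\ge 2^{-\mathrm{poly}(|B|)}$.*

*Proof.* **Clauses.** We first rewrite $B$ using one-in-three clauses. Let $R(\xi_1,\xi_2,\xi_3)$ be the condition that exactly one of its three arguments is 1.

- The clause $R(o,o,o')$ forces $o=0$.
- The clause $R(\xi,\bar\xi,o)$ computes a negation.
- The clauses $R(\bar\xi_1,w_1,\xi_3)$, $R(\bar\xi_2,w_2,\xi_3)$, $R(w_1,w_2,w_3)$ force $\xi_3=\xi_1\wedge\xi_2$ and determine $w_1,w_2,w_3$.

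Thus each input to $B$ extends to exactly one satisfying assignment, and one variable $\xi_{\rm out}$ holds the output. By adding negation gates, we may assume that every variable occurs in a clause.

**Networks.** We build $C$ by gluing hexacodes along directed edges. We call their coordinates *legs*, and the unglued legs *free*. By Lemma 2, $\langle x|\psi_C\rangle$ is a constant multiple of a sum $\mathcal T(x)$ over assignments of bits to the glued legs. The two ends of each edge carry opposite bits, and the edge contributes $(-1)^{\text{bit at its tail}}$. Each hexacode contributes its amplitude, which is non-zero exactly when its six bits have weight 0, 3 or 6.

Set the free legs to 0. We then have four components.

- *Pin.* A hexacode with five free legs has 0 on its sixth leg. It forces the leg glued to it to be 1.
- *Equality.* A hexacode with three free legs forces its other three legs to be equal. Call the two non-zero amplitudes $\mu_0$ and $\mu_1$.
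- *Exactly one.* A hexacode with one free leg and two pinned legs forces exactly one of its other three legs to be 1.
- *Exactly two.* A hexacode with two free legs and one pinned leg forces exactly two of its other three legs to be 1.

Equality and exactly-one are weighted forms of the GHZ and W tensors, which Coecke and Kissinger [15] used as generators of a graphical calculus. We use identical copies of each component, and arrange for their amplitudes to contribute only a constant factor.

**Variables.** Represent a variable $\xi$ by a directed cycle of $2r$ equality components, each with one spare leg. Their values alternate. The $r$ even spare legs carry $\xi$, and the $r$ odd ones carry $1-\xi$. The cycle contributes $(-\mu_0\mu_1)^r$ for either value of $\xi$.

**Constraints.** For each clause, take three exactly-one components. Glue them to odd spare legs of the clause's variables, in the three cyclic orders. In the same way, glue three exactly-two components to even spare legs. Direct these edges away from the clause.

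The six components vanish unless the clause is satisfied. When it is satisfied, the true variable occupies each position once in each group of three. So the product of the amplitudes and edge signs does not depend on which variable is true. Each occurrence of a variable uses three even and three odd legs, so $r$ can be chosen to use up all the spare legs.

**Sign and marked coordinates.** Lengthen the cycle of $\xi_{\rm out}$ by two components, and glue the new even spare leg, as tail, to the new odd one. This contributes $(-1)^{\xi_{\rm out}}$. For part 2, also lengthen the cycle of $s$ by two components. Leave their spare legs free, as coordinates 1 and 2 of $C$. They carry $(s,1-s)$.

We conclude that $\mathcal T(0^n)=\lambda\,\mathrm{gap}(B)$ in part 1. In part 2, $\mathcal T(s,1-s,0^{n-2})=\lambda G_s$ and $\mathcal T(s,s,0^{n-2})=0$. If there are $M$ hexacodes, then $|\lambda|^2\ge24^{-M}$. There are at most $3M$ edges, so $\|\mathcal T\|^2\le2^{3M}$. Hence $\Lambda=|\lambda|^2/\|\mathcal T\|^2\ge192^{-M}$.

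In part 1, each pair of equality components has 6 free legs, and each clause has $3(11+7)=54$, counting its pins. So $6\mid n$. A generator matrix is found by linear algebra. ∎

## 4. The quantum constraint for pure magic states

**Theorem 1.** *For codes of length divisible by 6, deciding whether $\kappa(C)=0$ is $\mathsf{C_=P}$-complete. If $\kappa\in\#\mathsf P$, then $\mathsf{PH}=\Sigma_2^p$.*

*Proof.* Hardness follows from Lemma 3 and (2.5). For membership, note that
$$3^{n/2}A_C(i/\sqrt3)=\sum_{c\in C}(-1)^{\mathrm{wt}(c)/2}\,3^{(n-\mathrm{wt}(c))/2}$$
is a difference of two #P functions. If $\kappa\in\#\mathsf P$, its non-vanishing is in $\mathsf{NP}$, so $\mathsf{C_=P}\subseteq\mathsf{coNP}$. Tarui's inclusion then gives $\mathsf{PH}=\Sigma_2^p$, as in [6]. ∎

For a gadget $D$ of length $N$ divisible by 6, we can read off the output at $y=i/\sqrt3$. Give the marked coordinate weights $(u,v)$. The left side of Lemma 1 is then $uU+3vV=(ab'+ba')/2$, so
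$$b'=2^Np_D(0^N),\qquad a'=2^Np_D(10^{N-1})=0. \tag{4.1}$$

Shortening $D$ gives an $[[N-1,1]]$ $M_3$-code, in the terminology of [2, 3]. Its success probability on pure inputs is proportional to $U=b'/2$. A non-zero success probability is the condition under which [2] obtains quadratic noise suppression.

**Corollary 1.** *Deciding whether a $[[6m-1,1]]$ $M_3$-code has zero success probability on pure $|T\rangle$ states is $\mathsf{C_=P}$-complete. In particular, non-zero success probability has no efficiently checkable certificate in general, unless $\mathsf{PH}=\Sigma_2^p$.*

Membership in $\mathsf{C_=P}$ follows from the same signed sum as above.

The codes of Lemma 3 have small distance, whereas (1.1) is applied to codes of large distance. The obstruction persists for such codes.

**Theorem 2.** *Fix $0<\delta<1$. Suppose a #P function agrees with $\kappa$ on all codes of length $n\equiv0\pmod6$ and distance at least $n^{1-\delta}$. Then $\mathsf{PH}$ collapses.*

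*Proof.* We claim that for every large $N$ divisible by 6 there is a code $D$ of length $N$ with $d(D)>N/100$ and $p_D(0^N)\ne0$.

By (2.3), the mean of $A_D(i/\sqrt3)$ over all codes is $1+\pi_1(2^N-1)$, which tends to 3. Restricting to an information set gives
$$|A_D(i/\sqrt3)|\le A_D(1/\sqrt3)\le(1+\sqrt3)^{N/2}<1.66^N.$$
The number of vectors of weight at most $N/100$ is at most $300^{N/100}\,1.01^N<1.1^N$. So the fraction of codes with $d\le N/100$ is at most $2\cdot0.55^N$. These codes contribute $o(1)$ to the mean, which proves the claim.

Take $C$ from part 1 of Lemma 3, adding hexacode summands if necessary to make its length $n$ large. Let $N$ be the least multiple of 6 above $n^{2/\delta}$, and attach $D$ to every coordinate of $C$. The resulting code $C'$ has length $n(N-1)$. Every non-zero word of $C'$ restricts to a non-zero punctured word of some copy of $D$. Hence
$$d(C')\ge N/100-1\ge N/n\ge(nN)^{1-\delta}.$$

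By (4.1), $A_{C'}(i/\sqrt3)=(b')^np_C(1^n)=(b')^np_C(0^n)$. Thus $\kappa(C')\ne0$ exactly when $\mathrm{gap}(B)\ne0$.

The codes $D$ can be supplied as polynomial advice, so $\mathsf{coC_=P}\subseteq\mathsf{NP}/\mathrm{poly}$. Tarui's inclusion gives $\mathsf{PH}\subseteq\Sigma_2^p/\mathrm{poly}$. Finally, $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$ implies a collapse, by Yap's theorem [16]. ∎

## 5. Distillation at complex arguments

Let $\Omega(y)$ be the closure, in the Riemann sphere, of the set of ratios $V_D(y)/U_D(y)$, taken over gadgets with non-zero output. Attaching one gadget to all unmarked coordinates of another composes their maps. By continuity,
$$y'\in\Omega(y)\cap\mathbb C\quad\Longrightarrow\quad\Omega(y')\subseteq\Omega(y). \tag{5.1}$$

Put
$$\mathcal P=(-\infty,0]\cup[27,\infty)\cup\{\infty\}.$$
By (2.4), these are the values of $J$ on the real axis and on the segment in (1.1). In this section we show that $z=0$ can be approached by gadgets whenever $J\notin\mathcal P$.

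### 5.1 Random gadgets

Define
$$\alpha=\frac{1+3y}2=\frac{e^{i\pi/3}+ze^{-i\pi/3}}{1+z},\qquad \beta=1-\alpha=\frac{e^{-i\pi/3}+ze^{i\pi/3}}{1+z}. \tag{5.2}$$

**Lemma 4.** *Fix $y$ with $|y|<1/\sqrt3$, and let $D$ be a uniformly random code of length $n+1$. As $n\to\infty$ through odd values,*
$$U_D=1+\tfrac12(\alpha^n+\beta^n)+o(1),\qquad V_D=\tfrac12(\alpha^n-\beta^n)+o(1)$$
*in probability.*

*Proof.* Fix $e\in\{0,1\}$. Put $w(c)=y^{\mathrm{wt}(c)-e}$ if $c$ is a non-zero vector of even weight with $c_0=e$, and $w(c)=0$ otherwise. Then $F=\sum_{c\in D}w(c)$ equals $U_D-1$ or $V_D$. We have
$$S:=\sum_cw(c)=2^{n-1}\big(\alpha^n+(-1)^e\beta^n\big)-(1-e),\qquad\|w\|_2^2\le(1+3|y|^2)^n.$$
The mean of $F$ is $\pi_1S$, which has the stated form because $|\alpha|,|\beta|<2$.

For the second moment, (2.3) gives
$$\mathbb E|F|^2\le\pi_2\sum_{c\cdot d=0}w(c)\overline{w(d)}+3\pi_1\|w\|_2^2,$$
where the last term accounts for proportional pairs. Write the indicator of $c\cdot d=0$ as
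$$\tfrac14\sum_{\lambda\in GF(4)}(-1)^{\mathrm{Tr}(\lambda\,c\cdot d)}.$$
The term $\lambda=0$ contributes $|S|^2/4$ to the sum over pairs. Each other term is a Hadamard matrix of order $4^{n+1}$, so it contributes at most $2^{n+1}\|w\|_2^2/4$ in modulus. Since $\pi_2/4\le\pi_1^2$, the variance of $F$ is
$$O\big(2^{-n}(1+3|y|^2)^n\big)=o(1).$$
Chebyshev's inequality completes the proof. ∎

### 5.2 Reaching the magic state

Let $\Gamma$ be the circle $|\alpha|=1$. By (5.2), it is the line $z\in e^{i\pi/3}\mathbb R$ together with $z=\infty$.

**Lemma 5.** *Every value $J\notin\mathcal P$ is attained at a point $y$ with $\Gamma\subseteq\Omega(y)$.*

*Proof.* The invariant $J$ depends only on $z^3$, so we may choose $-\pi/3<\arg z\le\pi/3$. Then $|y|<1/\sqrt3$. By (5.2), $|\beta|<1$ and $|\alpha|\le1$, with equality only if $\arg z=\pi/3$. Since $J\notin\mathcal P$, we have $|z|\ne1$ and $\arg z\ne0$. Hence $y^2$ is not real.

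**Case 1: $|\alpha|=1$.** Write $\alpha=e^{i\theta}$, where $0<|\theta|<\pi/3$. Let $\zeta$ be a limit point of the odd powers of $\alpha$. Lemma 4 puts $\zeta/(2+\zeta)$ in $\Omega(y)$. The $\alpha$-coordinate of this point is
$$\frac{1+2\zeta}{2+\zeta},$$
and this expression maps the unit circle onto itself.

One such limit point is $\zeta=\alpha$. It gives a new point $e^{i\theta'}$ with $\tan(\theta'/2)=\frac13\tan(\theta/2)$, to which the same argument applies. By (5.1), we may therefore replace $\theta$ by arbitrarily small non-zero angles. The limit points of the odd powers of $e^{i\theta}$ come within $|\theta|$ of every point of the unit circle. Since $\Omega(y)$ is closed, it contains $\Gamma$.

**Case 2: $|\alpha|<1$.** Lemma 4 gives gadgets with $V/U\to0$. These let us use any self-orthogonal code $E$ in place of a self-dual one. Indeed,
$$\widetilde E=\{(c,d):c,d\in E^\perp,\ c-d\in E\} \tag{5.3}$$
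is self-dual, and its words with $d=0$ form $E$. Attach gadgets with $V/U\to0$ to all the $d$-coordinates. Up to a common non-zero factor, the resulting enumerators converge to those of $E$.

Take blocks of sizes $2,2j_1,\dots,2j_k$. Let $E$ consist of the words that are constant on each block and whose block values sum to zero. This code is self-orthogonal because the block sizes are even. Mark a coordinate in the first block. Summing over the characters of $GF(4)$ gives
$$\frac{V_E}{U_E}=y\,\frac{1-\gamma}{1+3\gamma},\qquad \gamma=\exp\sum_{r=1}^k\ell_{j_r},\qquad \ell_j=\log\frac{1-y^{2j}}{1+3y^{2j}}. \tag{5.4}$$

As $j\to\infty$, $\ell_j=-4y^{2j}(1+o(1))$. The limit points $\zeta$ of $(y/|y|)^{2j}$ form a subgroup of the unit circle. It has at least three elements, because $y^2$ is not real.

Positive integer multiples of the $\ell_j$ approximate every point of each ray $-\zeta\mathbb R_{>0}$, and sums of points on these rays fill the plane. So the possible values of $\gamma$ are dense, and $\Omega(y)$ is the whole sphere. ∎

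### 5.3 From distillation to hardness

**Lemma 6.** *Suppose $J(y')=J(y)$. If $\Omega(y')$ contains $z=0$, then $\mathrm{Mod}(y)$ is #P-hard. If it also contains $z=\pm e^{i\pi/3}$, then $\mathrm{Arg}(y)$ is #P-hard.*

*Proof.* We evaluate all gadgets at $y'$. Each test below compares two codes whose lengths differ by a fixed constant. By (2.2), querying at $y$ instead only multiplies the ratio of the two values by a fixed non-zero constant. For the modulus test the lengths are equal and this constant is 1.

Fix a gadget whose output has $|z|\le1/12$. In that disc, $6|h(z)|\le(6|z|)^2$. After $2L$ further rounds of the hexacode, the gadget has length $O(25^L)$ and output $|z|\le2^{-4^L}$. Exponential precision therefore costs only polynomial length.

Take $C$ from part 2 of Lemma 3, with $(G_0,G_1)\ne(0,0)$, and put
$$\tau=\frac{G_1^2}{G_0^2+G_1^2}.$$
Attach a gadget with $|z|\le10^{-3}\Lambda$ to each of the last $n-2$ coordinates. Attach gadgets with outputs $(a_1,b_1)$ and $(a_2,b_2)$ to the first two. By Lemma 1, the enumerator of the resulting code is
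$$K\big[(1-\tau)\,a_1b_2+\tau\,b_1a_2+\eta\big]. \tag{5.5}$$
Here $K\ne0$ does not depend on the first two gadgets. Since $p_C$ is a probability distribution and $G_0^2+G_1^2\ge1$,
$$|\eta|\le10^{-3}\max(|a_1|,|b_1|)\max(|a_2|,|b_2|).$$
We show that either oracle distinguishes $\tau\le0.01$ from $\tau\ge0.99$.

*Modulus.* Fix gadgets $D^0$ with $|z|\le0.01$ and $D^\infty$ with $|z|\ge100$. The second is obtained from a sufficiently good gadget of the first kind by one round of the hexacode. Attach them in the orders $(D^0,D^\infty)$ and $(D^\infty,D^0)$. Up to a common factor, the two values of (5.5) are within $0.01$ of $1-\tau$ and $\tau$. Approximations to within a factor of 2 distinguish the two cases.

*Argument.* Fix gadgets $D^\pm$ with outputs $(a^\pm,b^\pm)$ and ratios $z^\pm$ within $0.01$ of $\pm e^{i\pi/3}$. Attach $(D^+,D^-)$ and $(D^+,D^+)$. The ratio of the two values of (5.5) is $a^-/a^+$ times a number within $0.03$ of $2\tau-1$. Its argument is thus within $0.06$ of one of two fixed, opposite directions, according to the case. The two oracle errors total at most $2\pi/5$. A fixed rational approximation to these directions therefore suffices to distinguish the cases.

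*Recovering the gap.* Let $G$ be the gap of a circuit with $k$ inputs. Maintain an integer interval $[l,r]\ni G$, starting from $[-2^k,2^k]$. While $l<r$, construct $B$ with
$$G_0=2(G-l),\qquad G_1=2(G-r).$$
To do this, use a selector bit to choose between the given circuit with one dummy input and a comparison circuit on $k+1$ inputs with gap $-2l$ or $-2r$.

If $G$ is within $(r-l)/11$ of $l$, then $\tau\ge0.99$. If it is that close to $r$, then $\tau\le0.01$. Whatever the test answers, we can discard one of these two end segments. After $O(k)$ rounds we know $G$. ∎

## 6. Limits on constraints at a single point

### 6.1 The classification

**Theorem 3.** *Fix $y\in\mathbb C$ and let $J=J(y)$.*

1. *If $J\in\mathcal P$, the argument of a non-zero $A_C(y)$ depends only on the length of $C$. If also $J\notin(-54/25,0]$ and $y$ is algebraic, there is a positive formula at $y$.*
2. *If $J\in(-1,0]$, then $\mathrm{Mod}(y)$ is #P-hard.*
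3. *If $J\notin\mathcal P$, then both $\mathrm{Mod}(y)$ and $\mathrm{Arg}(y)$ are #P-hard.*

*In cases 2 and 3 there is no positive formula at $y$ unless $\mathsf{PH}$ collapses.*

*Proof.* **Part 1.** By (2.2), it is enough to treat one point for each value of $J$. The values $[27,\infty]$ are attained at real $y$, where $A_C(y)=\sum_c|y|^{\mathrm{wt}(c)}$. The values $(-\infty,0]$ are attained at $y=it$ with $0<t\le1/\sqrt3$, where (1.1) applies. On this range $J$ increases with $t$, and
$$J(i/3)=-54/25,\qquad J(i/\sqrt7)=-1.$$

It remains to give a formula for $0<t\le1/3$. For $q\in GF(4)^n$, let
$$C_q=\{c\in C:c_j\in\{0,q_j\}\text{ for all }j\}.$$
The supports of the words of $C_q$ form a binary linear code. It is self-orthogonal, because $c\cdot d$ is the parity of the intersection of the two supports. Therefore $i^{\mathrm{wt}(c)}$ is a character of $C_q$. Its sum is $|C_q|$ if every weight is divisible by 4, that is, if $C_q$ is doubly even, and is zero otherwise.

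Choose the entries of $q$ independently, with probability $t$ for each non-zero symbol. A given word $c\in C$ lies in $C_q$ with probability $t^{\mathrm{wt}(c)}$. Averaging the character sums gives
$$A_C(it)=\sum_{q:\ C_q\text{ doubly even}}t^{\mathrm{wt}(q)}(1-3t)^{n-\mathrm{wt}(q)}\,|C_q|. \tag{6.1}$$
Each term is computable by binary linear algebra. This is the decomposition of the noisy magic state into stabilizer states, expressed in terms of the code.

**Part 2.** Choose the representative with $0\le z<z_*$, where $z_*=(5-\sqrt{21})/2$ corresponds to $t=1/\sqrt7$. We have
$$h(z)-z=\frac{z(z^2-1)(z^2-5z+1)}{1+5z^3}<0\qquad(0<z<z_*).$$
The iterates of $h$ are non-negative, so they tend to 0, as in [1]. Lemma 6 applies.

**Part 3.** This follows from Lemmas 5 and 6, since $\Gamma$ contains $z=0$ and $z=\pm e^{i\pi/3}$.

The last assertion follows from Section 2.3. ∎

### 6.2 Zeros of weight enumerators

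Lemma 1 shows that $A_C(it)>0$ for $|t|<1/\sqrt3$. The following unconditional result shows that this zero-free segment can be neither lengthened nor thickened. It is an analogue of Sokal's density theorem for chromatic roots [17].

**Theorem 4.** *As $C$ ranges over all Hermitian self-dual codes, the zeros of $A_C(y)$ are dense in $\mathbb C$. The real zeros of $A_C(it)$ are dense in $|t|\ge1/\sqrt3$.*

*Proof.* By (2.2), we are free to choose representatives for the values of $J$.

**Complex zeros.** It is enough to find a zero in an arbitrary small disc $O$ within the region of Case 2 of Lemma 5. After shrinking $O$, one gadget has $U\neq0$ and $|V/U|<1/10$ throughout $O$. Further rounds of the hexacode make $V/U$ tend to 0 uniformly. By (5.3) and Hurwitz's theorem, it suffices to find a self-orthogonal code whose enumerator has a zero in $O$.

The code $E$ of Lemma 5, with its first block omitted, has enumerator
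$$\tfrac14(1+3\gamma)\prod_r(1+3y^{2j_r}).$$
Suppose that none of the functions $\gamma$ in (5.4) takes the value $-1/3$ on $O$. They also omit 0, so they form a normal family by Montel's theorem. They are non-constant and closed under taking powers. Hence none of them has modulus 1 anywhere in $O$.

By the proof of Lemma 5, we can choose $j,j'$ such that $\mathrm{Re}\,\ell_j$ and $\mathrm{Re}\,\ell_{j'}$ have opposite signs at one point of $O$, and therefore throughout $O$. The positive continuous function $-\mathrm{Re}\,\ell_j/\mathrm{Re}\,\ell_{j'}$ takes no rational value, since otherwise some $\gamma$ would have modulus 1. So it is a constant $\lambda$, and $\ell_j+\lambda\ell_{j'}$ is constant on $|y|<1/\sqrt3$. This is impossible, because $\ell_j$ and $\ell_{j'}$ vanish to different orders at 0.

**Real zeros.** The ray $y=it$, $t>1/\sqrt3$, and the arc $\alpha=e^{i\theta}$, $0<\theta<\pi/3$, are each mapped homeomorphically onto $(0,27)$ by $J$. On the arc, $f=\frac43(2\cos\theta-1)e^{i\theta}$. By (2.1), $e^{-iN\theta/2}A_D(y)$ is therefore real for every code $D$ of length $N$. For random $D$, Lemma 4 and $A_D=U_D+3yV_D$ give
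$$e^{-iN\theta/2}A_D(y)=2\cos(N\theta/2)+o(1)$$
in probability.

In any subinterval of the arc, choose $\theta_1,\theta_2$ such that $\theta_1,\theta_2,\pi$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large even $N$ for which the two cosines are close to $1$ and $-1$. Some code then changes sign between $\theta_1$ and $\theta_2$. Negative $t$ follows because $A_D$ is even. ∎

## 7. Discussion

The constraint of Kalra and Prakash is complete as a statement about the sign or argument of a weight enumerator at one point. Outside the points equivalent to their segment or to the real axis, the argument is #P-hard even to approximate. Their constraint also differs from the shadow constraint for binary codes: unless $\mathsf{PH}$ collapses, the integer it shows to be non-negative does not count any efficiently recognizable objects.

These results do not exclude constraints that involve several points, individual coefficients, or higher-genus enumerators such as those of [4]. Nor do they exclude classical proofs of (1.1) that use cancellation, for example by writing the enumerator as a sum of squared moduli.

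We have not determined the complexity of the modulus for $1/3<t\le1/\sqrt7$. This range is tied to the threshold problem. If an $M_3$-code distills $|T\rangle$ from such a value of $t$, iterating it puts $z=0$ in $\Omega(it)$, and Lemma 6 gives hardness. A positive formula at any one point of the range would therefore bound the thresholds of all $M_3$-codes away from the stabilizer octahedron, unless $\mathsf{PH}$ collapses. It is also open whether Theorem 2 holds for codes of linear distance.
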